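# Finite Manifold Codes: Identifying Transcendental Manifolds from Finitely Many Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Manifold Function Encoder (MFE) of Hu, Jin and Zhang records a $k$-dimensional manifold in $\mathbb R^d$ by finitely many polynomial moments of its Hausdorff measure. We ask which manifolds such a finite code identifies exactly. For $k=d$ the classical answer is algebraic. For $0<k<d$ we show that it is variational: a smooth closed manifold is stably identified among its uniformly small Lipschitz perturbations if and only if it is minimal for a conformal metric $p^{2/k}g_0$, where $p$ is a polynomial positive on the manifold. Closed curves and convex hypersurfaces of this kind are identified among all closed curves and all convex hypersurfaces, respectively. In every dimension and codimension there are examples on which no nonzero polynomial vanishes. For analytic plane curves we also characterize local identification without stability, in terms of the sharp constant in Hardy's inequality. If the code is divided by the total volume, the only analytic manifolds it identifies locally are the algebraic ones.

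## 1 Introduction

Operator learning on varying domains requires a geometry to be turned into a finite vector. The Manifold Function Encoder of Hu, Jin and Zhang [8] does so by integrating tensor Legendre polynomials over the manifold, and it has since been used for other operators of geometry [20]. Its guarantee is asymptotic: the reconstruction error in $(C^r)'$ tends to zero as the code grows. Related approximation estimates for singular measures are given in [4, 18]. In use, however, the length of the code is fixed. This raises the question studied here: *which manifolds are identified exactly by a code of finite length?*

One classical route to exact identification uses the sign of a polynomial. A subset of a cube is determined among all measurable subsets by finitely many volume moments exactly when it has the form $\{p\ge0\}$, up to a null set [13, 17]. There are related results for polytopes [6], algebraic domains [14] and convex bodies [12]. For moments of the unit normal, the only finitely determined convex bodies are polytopes [11].

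A second route uses the zeros of a polynomial. If $f$ vanishes on $M$, then the moment $\int_M f^2=0$ confines every competitor to $\{f=0\}$. This underlies the recovery of lower-dimensional supports from moment matrices [4, 10]. Both routes lead to semialgebraic shapes, and neither applies to a manifold on which no nonzero polynomial vanishes.

In positive codimension there is a third route, because the measure in MFE is tied to the geometry. Among curves with given endpoints and length, the catenary alone has the lowest centre of mass. Its endpoints and two moments therefore determine this transcendental arc. We show that this mechanism accounts for all stable identification of closed manifolds, and that the manifold need only be a critical point, of any Morse index. To our knowledge, no non-algebraic closed manifold was previously known to be determined by finitely many moments of its Hausdorff measure.

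The closest methods come from two other areas. White [19] proved that strictly stable minimal submanifolds minimize area in a tubular neighbourhood, with a minimax version in the nondegenerate unstable case. We owe to that work the idea of offsetting finitely many unstable directions by finitely many integrals. Quantitative versions appear in [5, 9]. Our Property 1 is in this line, but it uses prescribed polynomial moments, allows degeneracy, controls tangent planes, and needs no regularity theory. The link between rigidity and finite index in Section 5 follows the theory of abnormal geodesics of Agrachev and Sarychev [2].

**Contributions.** (i) We prove that stable identification is equivalent to minimality for a polynomial conformal metric (Theorem 1). (ii) We make the identification global for closed curves and convex hypersurfaces (Theorem 2). (iii) Without stability, we give a necessary condition in all dimensions (Theorem 3), and complete local criteria for the normalized code on analytic manifolds (Corollary 2) and for analytic plane curves (Theorem 4). (iv) We construct transcendental spheres that are stably identified by moments of degree at most six in each variable (Theorem 5), and plane curves on both sides of the Hardy threshold (Theorem 6).

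Section 2 fixes the notions of identification. Section 3 proves the main equivalence, and Section 4 treats global identification. Section 5 drops the stability requirement. Section 6 contains the examples, and Section 7 lists what remains open.

## 2 Problem Setup

Let $V=[0,1]^d$ and $0<k<d$. As in [8], $\mathcal M_k$ consists of the finite unions of compact $k$-dimensional Lipschitz manifolds in $V$, possibly with boundary, whose pairwise intersections have lower dimension. Let $\mathcal P_n$ be the space of polynomials of degree less than $n$ in each variable, and put
$$\langle M,q\rangle:=\int_M q\,d\mathcal H^k,\qquad \Phi_n(M):=\langle M,\cdot\rangle|_{\mathcal P_n}\in\mathcal P_n^* .$$
In the tensor Legendre basis this is the vector called $\Phi_n^1(M)$ in [8], and we use the Euclidean norm of that vector. We call it the *code of level $n$*. The other half of MFE is linear in a function $f_M\in L^2(M)$ and can never determine it, so we consider only $\Phi_n$.

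From now on $M$ is a connected, closed, smooth, embedded $k$-manifold in the interior of $V$. We write $\pi$ for the nearest point projection onto $M$, and $v(x):=x-\pi(x)$. For a small smooth normal field $h$, let $M_h:=\{y+h(y):y\in M\}$. A much larger class of competitors is
$$\mathcal U_\delta(M):=\{u(M):\ u:M\to V\text{ is a bi-Lipschitz embedding},\ |u(y)-y|\le\delta\text{ for all }y\}.$$
No bound is imposed on the Lipschitz constants, so folds and wrinkles are allowed. For small $\delta$, the *excess* of $M'\in\mathcal U_\delta(M)$ is
$$\operatorname{Exc}(M'):=\int_{M'}\Big(|v(x)|^2+|P_{T_xM'}-P_{T_{\pi(x)}M}|^2\Big)\,d\mathcal H^k(x),$$
where $P$ denotes orthogonal projection and matrices carry the Hilbert–Schmidt norm. It vanishes only for $M'=M$. On $C^1$-small graphs it is comparable to $\|h\|_{H^1}^2$.

**Definition 1 (identification).** The manifold $M$ is

- *identified in a class* $\mathcal C$ if, for some $n$, no other member of $\mathcal C$ has the code $\Phi_n(M)$;
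- *locally identified* if it is identified in $\{M_h:\|h\|_{C^N}<\varepsilon\}$ for some $N$ and $\varepsilon>0$;
- *stably identified at level $n$* if, for some $\delta,C>0$,
$$\operatorname{Exc}(M')\le C\,|\Phi_n(M')-\Phi_n(M)|\qquad\text{for all }M'\in\mathcal U_\delta(M).\tag{1}$$

Let $\mathcal I$ be the ideal of polynomials vanishing on $M$, and let $Z\subset\mathbb R^d$ be its zero set. We call $M$ *algebraic* if $\dim Z=k$, and *Zariski dense* if $Z=\mathbb R^d$. If $M$ is real-analytic or Zariski dense, then $Z$ is irreducible, and the set $M^\circ$ of points of $M$ at which $Z$ is nonsingular is open and dense in $M$.

## 3 Polynomially Minimal Manifolds

Let $H$ be the mean curvature vector of $M$ (the trace of the second fundamental form), $A_h$ the shape operator in the normal direction $h$, and $\nabla^\perp$ the normal connection. For a function $q$ smooth near $M$, define on $M$
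$$Bq:=(\nabla q)^\perp-qH,$$
$$W_q(h,h):=\nabla^2q(h,h)-2(\nabla q\cdot h)(H\cdot h)+q\big((H\cdot h)^2-|A_h|^2\big).$$

**Definition 2 (weight).** A *weight* of $M$ is a polynomial $p$ with $Bp=0$. We call $M$ *polynomially minimal* if it has a weight that is positive on $M$. Equivalently, $M$ is a minimal submanifold for $p^{2/k}g_0$, where $g_0$ is the Euclidean metric.

The area element of $M_h$ is $J(h,\nabla^\perp h)$, where $J(h,\xi):=\det\big((I-A_h)^2+\xi^T\xi\big)^{1/2}$. This is a smooth function of $h$ and $\xi^T\xi$. Hence, for small $|h|$ and $|\xi|\le1$,
$$q(y+h)J(h,\xi)=q(y)J(0,\xi)+Bq\cdot h+\tfrac12W_q(h,h)+O\big(|h|^3+|h||\xi|^2\big).\tag{2}$$
Integration gives
$$\langle M_h,q\rangle-\langle M,q\rangle=\int_M Bq\cdot h+\tfrac12Q_q(h)+O(\|h\|_{C^1}^3),\qquad Q_q(h):=\int_M q|\nabla^\perp h|^2+W_q(h,h).\tag{3}$$
We denote the linearized code by $\Lambda_nh\in\mathcal P_n^*$, so that $(\Lambda_nh)(q)=\int_MBq\cdot h$.

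As $q$ ranges over all polynomials, the fields $Bq$ are uniformly dense in the continuous normal fields, and so are the fields $(\nabla q)^\perp$. Indeed, for a smooth normal field $g$, the function $(g\circ\pi)\cdot v$ vanishes on $M$ and has gradient $g$ there, and polynomials approximate it in $C^1$.

### 3.1 Stability Theory

We start with the main estimate, in which the weight need not be a polynomial.

**Property 1.** *Let $w$ be smooth near $M$, with $w>0$ and $Bw=0$ on $M$.*

*(i) For all large $n$,*
$$Q_w(g)>0\quad\text{for every nonzero normal field }g\in H^1\text{ with }\Lambda_ng=0.\tag{4}$$

*(ii) If (4) holds, there are $\delta,C>0$ such that every $M'\in\mathcal U_\delta(M)$ satisfies*
$$\operatorname{Exc}(M')\le C\big(|\langle M',w\rangle-\langle M,w\rangle|+|\Phi_n(M')-\Phi_n(M)|\big).$$

*Proof.* Suppose (i) fails. Then for arbitrarily large $n$ there is $g_n$ with $\|g_n\|_{L^2}=1$, $\Lambda_ng_n=0$ and $Q_w(g_n)\le0$. Since $w>0$, these fields are bounded in $H^1$. A subsequence converges in $L^2$ to a field of norm one that is orthogonal to every $Bq$. This contradicts density.

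The proof of (ii) has four steps. We write $\Delta q:=\langle M',q\rangle-\langle M,q\rangle$. Constants are independent of $M'$ and of small $\delta$.

**1. Decomposition.** Let $M'=u(M)$. The Lipschitz map $\pi\circ u$ is uniformly close to the identity, so it has local degree one. By the area and degree formulas, almost every $y\in M$ has the following properties. The fibre $M'\cap\pi^{-1}(y)$ is finite, $d\pi$ is invertible on $T_xM'$ at each of its points $x$, and the signs $\sigma(x)$ of the Jacobian of $\pi\circ u$ sum to $1$. The signs are computed in a small ball of $M$, so $M$ need not be orientable. Define the normal field
$$h(y):=\sum_{x\in M'\cap\pi^{-1}(y)}\sigma(x)\,v(x).$$
At each such $x$ we have $T_xM'=\{(I-A_v)e+\xi e:e\in T_yM\}$ for a unique linear map $\xi$ from $T_yM$ to the normal space. The Jacobian of $\pi|_{M'}$ at $x$ is $1/J(v,\xi)$.

Let $G$ be the set of those $y$ whose fibre is a single point with $|\xi|\le1$; after discarding a null set, $G$ is Borel. We regard $\xi$ as a function on $G$, extended by zero. Put
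$$S:=M'\setminus\pi^{-1}(G),\qquad E:=\int_G\big(|h|^2+|\xi|^2\big)+\mathcal H^k(S).$$
Then $|h|\le\delta$ on $G$, and $\operatorname{Exc}(M')\le CE$. We prove (ii) with $E$ in place of the excess.

For every $\xi$ we have $J(v,\xi)\ge(1-C\delta)\sqrt{1+|\xi|^2}$. So over almost every $y\notin G$, the values of $J$ on the fibre sum to at least $4/3$. The area formula yields
$$\int_{M\setminus G}\phi\le\frac34\int_S\phi\circ\pi\quad(\phi\ge0),\qquad \int_{M\setminus G}|h|\le C\delta\,\mathcal H^k(S).$$
We combine this with (2) on $G$. For each fixed smooth $q$,
$$\Delta q=\int_GBq\cdot h+O(E),\tag{5}$$
and, with some $c>0$,
$$\Delta w\ge\int_G\Big(w\big(\sqrt{1+|\xi|^2}-1\big)+\tfrac12W_w(h,h)\Big)+c\,\mathcal H^k(S)-C\delta E.\tag{6}$$
Since $\sqrt{1+t}-1\ge t/3$ on $[0,1]$, after decreasing $c$ we get
$$\Delta w\ge cE-C\int_G|h|^2.\tag{7}$$

**2. Bounded variation.** Regard $h$ as $\mathbb R^d$-valued. Let $\omega$ be a smooth $(k-1)$-form supported in a small oriented ball of $M$, and orient the corresponding part of $M'$ by $u$. The oriented area formula and Stokes' theorem give
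$$\int_Mh\,d\omega=\int_{M'}v\,\pi^*d\omega=-\int_{M'}dv\wedge\pi^*\omega .$$
Over $G$, the differential $dv$ sends $(I-A_h)e+\xi e$ to $(\xi-A_h)e$. The part of the last integral over $S$ is at most $C\int_S|\omega|\circ\pi$ in absolute value. Hence $h\in BV$, and
$$Dh=1_G(\xi-A_h)\,\mathcal H^k+\lambda,\qquad|\lambda|(G)=0,\qquad|\lambda|(M)\le CE.\tag{8}$$

Let $\chi(z):=\delta^2|z|^2/(\delta^2+|z|^2)$, so that $|\nabla\chi(z)|\le2\min(|z|,\delta)$. By the chain rule in $BV$ [3, Theorem 3.96], the absolutely continuous part of $D(\chi(h))$ is $\nabla\chi(h)\nabla h$, and its singular part is bounded by $2\delta$ times that of $Dh$. Therefore
$$|D(\chi(h))|(M)\le2\int_G|h|\,|\xi-A_h|+2\delta|\lambda|(M)\le CE .$$
Also $\int_M\chi(h)\le CE$. We have shown
$$\|\chi(h)\|_{BV}\le CE,\qquad |h|^2\le2\chi(h)\ \text{ on }G.\tag{9}$$

**3. Compactness.** Suppose the estimate fails. Then there are $\delta_j\to0$ and $M_j\in\mathcal U_{\delta_j}(M)$ with $E_j>0$ and
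$$|\Delta_jw|+|\Phi_n(M_j)-\Phi_n(M)|=o(E_j).$$
By (7), $E_j\le C\delta_j^2\to0$. By (8) and (9), the functions $g_j:=h_j/\sqrt{E_j}$ and $\chi_j(h_j)/E_j$ are bounded in $BV$. Pass to a subsequence along which both converge in $L^1$, and let $g$ be the limit of $g_j$.

By (9), the functions $1_{G_j}|g_j|^2$ are uniformly integrable. Since $\mathcal H^k(M\setminus G_j)\to0$, Vitali's theorem gives $1_{G_j}g_j\to g$ in $L^2$. The measures $\lambda_j/\sqrt{E_j}$ tend to zero in mass. Thus (8) shows that $g\in H^1$ and that $\xi_j/\sqrt{E_j}\rightharpoonup\nabla^\perp g$ weakly in $L^2$. Dividing (5) by $\sqrt{E_j}$ gives $\Lambda_ng=0$.

**4. The second variation.** Write
$$\sqrt{1+|\xi_j|^2}-1=\tfrac12|\theta_j\xi_j|^2,\qquad\theta_j:=\Big(2\big/\big(1+\sqrt{1+|\xi_j|^2}\big)\Big)^{1/2}.$$
The factors $\theta_j$ are bounded and tend to $1$ in measure. Hence $\theta_j\xi_j/\sqrt{E_j}$ also converges weakly to $\nabla^\perp g$. Divide (6) by $E_j$. Weak lower semicontinuity gives $Q_w(g)\le0$, so $g=0$ by (4). Then $\int_{G_j}|h_j|^2=o(E_j)$, and (7) contradicts $\Delta_jw=o(E_j)$. ∎

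**Theorem 1 (stable identification).** *The following are equivalent.*

*(a) $M$ is polynomially minimal.*

*(b) $M$ is stably identified at some level.*

*(c) For some $n,N,C,\varepsilon$, inequality (1) holds for all smooth graphs $M_h$ with $\|h\|_{C^N}<\varepsilon$.*

*Moreover, (b) holds at level $n$ whenever a positive weight $p\in\mathcal P_n$ satisfies (4).*

*Proof.* Property 1 with $w=p$ proves that (a) implies (b), together with the last assertion. Clearly (b) implies (c).

Assume (c), and suppose that the space $\mathcal W$ of weights in $\mathcal P_n$ has no element positive on $M$. By the Hahn–Banach theorem in $C(M)$, some probability measure $\mu$ on $M$ annihilates $\mathcal W$. Let $\beta\in\mathcal P_n^*$ be integration against $\mu$. The image of $\Lambda_n$ on smooth normal fields is the annihilator of $\mathcal W$, so it contains $\beta$. Fix a linear right inverse $R$ of $\Lambda_n$ on this image, with smooth values.

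There are smooth normal fields $h_j$ with
$$\|h_j\|_{L^2}\to0,\qquad|\nabla^\perp h_j|^2\,\mathcal H^k\rightharpoonup\mu .$$
To obtain them, approximate $\mu$ by finitely supported measures. At each atom, place a bump of small radius $\rho$ whose Dirichlet energy equals the mass of the atom. Its $L^2$ norm is $O(\rho)$.

Since $R\Lambda_nh_j\to0$ in $C^1$, we may subtract this field and assume $\Lambda_nh_j=0$. The functionals $\beta_j(q):=Q_q(h_j)$ converge to $\beta$. For $h=th_j-\frac12t^2R\beta$, formula (3) gives, as $t\to0$,
$$t^{-2}\big(\Phi_n(M_h)-\Phi_n(M)\big)\to\tfrac12(\beta_j-\beta),\qquad t^{-2}\operatorname{Exc}(M_h)\to\int_M|h_j|^2+2|\nabla^\perp h_j|^2 .$$
As $j\to\infty$, the first limit tends to $0$ and the second to $2$. This contradicts (c). ∎

The same estimate applies inside an algebraic variety.

**Corollary 1 (minimal submanifolds of varieties).** *Let $M\subset Z'=\{f_1=\dots=f_m=0\}$, where the $f_i$ are polynomials. Assume that near $M$ the set $Z'$ is a smooth manifold whose normal spaces are spanned by the $\nabla f_i$. If $M$ is minimal in $Z'$ for $p^{2/k}g_0$, with $p$ a polynomial positive on $M$, then $M$ is identified in some $\mathcal U_\delta(M)$.*

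*Proof.* The field $Bp$ is normal to $Z'$, so $Bp=\sum a_i\nabla f_i$ with smooth $a_i$. Then $w:=p-\sum(a_i\circ\pi)f_i$ is positive on $M$ and has $Bw=0$. Take $n$ so large that (4) holds and $p,f_i^2\in\mathcal P_n$. If $M'$ has the same code as $M$, then $\langle M',f_i^2\rangle=0$, so $M'\subset Z'$. Hence $\Delta w=\Delta p=0$, and Property 1 gives $M'=M$. ∎

This covers every simple closed geodesic of a nonsingular algebraic surface, and every connected closed embedded minimal submanifold of a round sphere.

**Remark 1.** Step 1 gives $|\Delta q|\le C\|q\|_{C^1}(\sqrt E+E)$. So for polynomially minimal $M$, and for $M'\in\mathcal U_\delta(M)$ with a nearby code,
$$\|M'-M\|_{(C^1(V))'}\le C|\Phi_n(M')-\Phi_n(M)|^{1/2}.$$
This is a bound in the norm of [8] with no truncation term.

**Remark 2.** Regular algebraic hypersurfaces are polynomially minimal. If $k=d-1$, $f=0$ on $M$ and $\nabla f\ne0$ there, a direct computation shows that
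$$p=|\nabla f|^4-f\big(|\nabla f|^2\operatorname{tr}\nabla^2 f+3\nabla^2f(\nabla f,\nabla f)\big)$$
is a positive weight.

**Remark 3.** Theorem 1 uses only that the spaces $\mathcal P_n$ are nested, finite-dimensional and smooth, and that their union is $C^1$-dense near $M$. It therefore also holds for the Fourier version of MFE, with trigonometric polynomials as weights.

## 4 Global Identification

In two natural classes, the code itself forces a competitor into $\mathcal U_\delta(M)$. By a closed curve we mean a bi-Lipschitz image of a circle.

**Theorem 2 (closed curves and convex hypersurfaces).** *Let $\mathcal C$ be the class of all closed curves in $V$, or the class of all boundaries of convex bodies in $V$, and let $M\in\mathcal C$. For every $\delta>0$ there are $n$ and $\eta>0$ such that*
$$M'\in\mathcal C,\quad|\Phi_n(M')-\Phi_n(M)|<\eta\quad\Longrightarrow\quad M'\in\mathcal U_\delta(M).$$
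*Consequently, if $M$ is polynomially minimal or satisfies the hypotheses of Corollary 1, then $M$ is identified in $\mathcal C$.*

*Proof.* Otherwise there are $M_j\in\mathcal C\setminus\mathcal U_\delta(M)$ all of whose moments converge to those of $M$. By the Weierstrass theorem, $\mathcal H^k|_{M_j}\rightharpoonup\mathcal H^k|_M$.

For curves, let $L$ be the length of $M$, and parametrize $M_j$ at constant speed by $\gamma_j:\mathbb R/L\mathbb Z\to V$. The speeds tend to $1$. A subsequence converges uniformly to a $1$-Lipschitz map $\gamma$ that pushes Lebesgue measure forward to $\mathcal H^1|_M$. Thus $\gamma$ maps onto $M$. A surjective loop of degree zero in $M$ has length at least $2L$. Hence $\gamma$ has nonzero degree, and it is an arclength parametrization of $M$. The embeddings $\gamma_j\circ\gamma^{-1}$ converge uniformly to the identity, a contradiction.

For convex hypersurfaces, write $M_j=\partial K_j$. By Blaschke's selection theorem we may assume $K_j\to K$. Each point of $M$ is a limit of points of $\partial K_j$, so $M\subset\partial K$. In particular, $K$ contains the body bounded by $M$. Every ray from an interior point of that body meets each of $M$ and $\partial K$ once, so $M=\partial K$. Radial projection gives bi-Lipschitz maps $M\to M_j$ that converge uniformly to the identity, again a contradiction. ∎

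Some restriction on the competitors is needed. If they may be cut into pieces, only algebraic manifolds can be identified.

**Property 2.** *If an analytic $M$ is identified in $\mathcal M_k$, then it is algebraic.*

*Proof.* Suppose $\dim Z>k$, and fix $n$. Codes of manifolds contained in $Z$ lie in the dual of $Y:=\mathcal P_n/(\mathcal I\cap\mathcal P_n)$. Choose $y_1,\dots,y_m\in M^\circ$ whose evaluation functionals $e_i$ form a basis of $Y^*$. In local coordinates on $Z$ that flatten $M$, choose a $k$-dimensional paraboloid meeting $M$ only at $y_i$.

For each $i$, remove from $M$ the open geodesic disc of volume $a$ centred at $y_i$. Add the closed disc of volume $s_i\in[a/2,3a/2]$ centred at $y_i$ in the paraboloid. The code changes by $\sum(s_i-a)e_i+o(a)$, continuously and uniformly in $s$. For small $a$, Brouwer's theorem gives an $s$ for which the change is zero. ∎

## 5 Further Developments

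We now drop the stability requirement. The *index* of a quadratic form is the supremum of the dimensions of subspaces on which it is negative definite.

### 5.1 A Necessary Condition

We use the following result from [1, Section 20.2]. If $\mathcal Q:\mathbb R^N\to\mathbb R^m$ is quadratic and $\lambda\cdot\mathcal Q$ has index at least $m$ for every $\lambda\ne0$, then $\mathcal Q$ has a zero at which its differential is onto. The next property is a standard consequence.

**Property 3.** *Let $X$ be an infinite-dimensional vector space and $Y$ a finite-dimensional one. Let $F$ be a $Y^*$-valued map, defined and smooth near $0$ on each finite-dimensional subspace of $X$, with $F(0)=0$. Suppose that whenever $p\in Y\setminus\{0\}$ and $0$ is critical for $F_p:=\langle F,p\rangle$, the Hessian of $F_p$ has infinite index. Then some finite-dimensional subspace contains nonzero zeros of $F$ arbitrarily close to $0$.*

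*Proof.* Let $\mathcal W:=\{p:DF_p(0)=0\}$ and $m:=\dim\mathcal W$. The image of $DF(0)$ is the annihilator of $\mathcal W$, and its kernel $K$ has a finite-dimensional complement $X_1$. By compactness of the unit sphere of $\mathcal W$, there is a finite-dimensional $K_0\subset K$ on which every $F_p$ with $p\in\mathcal W\setminus\{0\}$ has a Hessian of index at least $m$. These Hessians form a quadratic map $K_0\to\mathcal W^*$, which therefore has a regular zero $a_0\ne0$. If $m=0$, take any nonzero $a_0\in K$ and let $K_0$ be its span.

For $a\in K_0$ and $b\in X_1$, the map $t^{-2}F(ta+t^2b)$ extends smoothly to $t=0$, with value $\frac12D^2F(0)(a,a)+DF(0)b$. This value vanishes at some $(a_0,b_0)$, and its differential there is onto. The implicit function theorem gives zeros $ta_0+O(t^2)$ of $F$. ∎

**Theorem 3 (nonnegative weights).** *Let $M$ be analytic or Zariski dense, and suppose that it is locally identified. Then there is a polynomial $p$, nonnegative and not identically zero on $M$, such that $Bp$ is normal to $Z$ along $M^\circ$. If $M$ is Zariski dense, then $p$ is a weight, and it can be chosen so that $Q_p$ has finite index.*

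*Proof.* If $\dim Z=k$, take $p=1$. Otherwise, let $n$ be a level at which $M$ is locally identified, and let $Y=\mathcal P_n/(\mathcal I\cap\mathcal P_n)$. Let $X$ consist of the smooth normal fields that are tangent to $Z$ and compactly supported in $M^\circ$. Put
$$u_h(y):=\exp^Z_y h(y),\qquad F(h):=\Phi_n(u_h(M))-\Phi_n(M)\in Y^*,$$
where $u_h$ is the identity off the support of $h$.

For small nonzero $h$ in a finite-dimensional subspace, $u_h(M)$ is a $C^N$-small normal graph different from $M$. So the conclusion of Property 3 fails. Hence there is $p\ne0$ in $Y$ such that $0$ is critical for $F_p$, with a Hessian of finite index.

Criticality says that $Bp$ is normal to $Z$ along $M^\circ$. If $A^Z$ is the second fundamental form of $Z$, then $u_h=y+h+\frac12A^Z(h,h)+O(|h|^3)$. By (3), the Hessian is
$$Q_p(h)+\int_MBp\cdot A^Z(h,h).$$
Its only term containing derivatives of $h$ is $\int p|\nabla^\perp h|^2$. If $p$ were negative somewhere on $M$, it would be negative on an open subset of $M^\circ$. Narrow bumps with disjoint supports in that subset would then give infinite index. Thus $p\ge0$ on $M$. When $Z=\mathbb R^d$, we have $Bp=0$ and the Hessian is $Q_p$. ∎

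### 5.2 The Normalized Code

For joint manifold functions, [8] uses the normalized code $\Phi_n(M)/\mathcal H^k(M)$. It has the same convergence rate as $\Phi_n$ and discards only the total volume. That one number decides whether transcendental manifolds can be identified.

**Corollary 2.** *An analytic $M$ is locally identified by the normalized code if and only if it is algebraic.*

*Proof.* The normalized codes of $M'$ and $M$ agree exactly when $\langle M',q\rangle=0$ for all $q\in\mathcal P_n$ with $\langle M,q\rangle=0$. If $\dim Z>k$, repeat the last proof with $Y$ replaced by its hyperplane $\{\langle M,q\rangle=0\}$. Local identification would give $p\ge0$ with $p\not\equiv0$ on $M$ and $\int_Mp=0$, which is impossible.

Now let $\dim Z=k$, and let $\mathcal P_n$ contain the squares of a set of generators of $\mathcal I$. A graph $M_h$ with the same normalized code lies in $Z$. A smooth $k$-manifold contained in a real-analytic set of dimension $k$ is analytic [15, Chapter VI, Proposition 3.11]. Hence $h$ is analytic. Near a fixed point of $M^\circ$ we have $Z=M$, so a small $h$ vanishes on an open set. Thus $h=0$. ∎

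### 5.3 Plane Curves

For Zariski dense manifolds, Theorems 1 and 3 leave a gap between positive and nonnegative weights. We close it for analytic plane curves. Let $\nu$ be a unit normal, write $H=\kappa\nu$, and identify normal fields with functions. A weight satisfies $\partial_\nu p=\kappa p$, and
$$Q_p(h)=\int_M ph'^2+Wh^2,\qquad W:=\partial_\nu^2p-2\kappa^2p,$$
where $\partial_\nu^2p=\nabla^2p(\nu,\nu)$.

**Theorem 4 (Hardy criterion).** *An analytic closed plane curve $M$ is locally identified if and only if one of the following holds.*

*(a) $M$ is algebraic.*

*(b) $M$ has a weight $p$, nonnegative and not identically zero on $M$, such that at every zero of $p|_M$,*
$$\liminf_{s\to0}\frac{s^2\,\partial_\nu^2p}{p}\ \ge\ -\frac{(m-1)^2}{4}.\tag{10}$$
*Here $s$ is signed arclength from the zero, and $m$ is the order of the zero.*

*Proof.* Algebraic curves are covered by Corollary 2, so assume that $M$ is Zariski dense. A nonnegative weight $p\ne0$ has finitely many zeros on $M$. At each of them $p=as^m(1+O(s))$, with $a>0$ and $m\ge2$ even. Put $\gamma:=(m-1)/2$. The function $s^2W/p$ is meromorphic at $s=0$ and differs from the quotient in (10) by $O(s^2)$.

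**1. Necessity.** Take the weight given by Theorem 3, and suppose that (10) fails. Then $s^2W/p\le-\gamma^2-\eta$ for some $\eta>0$ and all small $s$ on one side, say $s>0$. The constant in Hardy's inequality
$$\int_0^\infty s^mh'^2\ge\gamma^2\int_0^\infty s^{m-2}h^2,\qquad h\in C_c^\infty(0,\infty),$$
is sharp [7, Theorem 330]. Choose $h$ for which the quotient of the two integrals is less than $\gamma^2+\eta/2$. Then $Q_p(h(\cdot/\rho))<0$ for all small $\rho$. Infinitely many of these dilates have disjoint supports, which contradicts finite index.

**2. A supersolution.** Now assume (b). By meromorphy, $W/p\ge-\gamma^2s^{-2}-C|s|^{-1}$ near each zero. Let $\mathcal L\psi:=-(p\psi')'+W\psi$. For real $\alpha$,
$$-\frac{(p\,(|s|^\alpha)')'}{p}=\big(\gamma^2-(\alpha+\gamma)^2+O(s)\big)|s|^{\alpha-2}.$$
Hence $\psi:=|s|^{-\gamma}(1-|s|^{1/2})$ satisfies
$$\frac{\mathcal L\psi}{p\psi}\ge\tfrac14|s|^{-3/2}-C|s|^{-1}\ge1$$
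near the zero. Extend $\psi$ to a smooth positive function on $\{p>0\}\subset M$. We use Jacobi's identity
$$ph'^2+Wh^2=p\psi^2\big((h/\psi)'\big)^2+\frac{\mathcal L\psi}{\psi}h^2+\Big(\frac{p\psi'}{\psi}h^2\Big)'.$$
The last term integrates to zero for smooth $h$, because $p\psi'/\psi=O(|s|^{m-1})$. So there is a finite union $K$ of closed arcs, on which $p>0$, such that
$$Q_p(h)\ge\int_Mp\psi^2\big((h/\psi)'\big)^2+\int_Mph^2-C\int_Kh^2.\tag{11}$$

**3. Weak coercivity.** We claim that for some $n$ and $C$, every smooth $h$ satisfies
$$\int_Mph^2\le2Q_p(h)+C|\Lambda_nh|^2.\tag{12}$$
Otherwise there are $h_j$ with $\int ph_j^2=1$ and $2Q_p(h_j)+j|\Lambda_jh_j|^2<1$. By (11), $Q_p(h_j)$ is bounded below, so $|\Lambda_jh_j|\to0$. For every polynomial $q$ we have $B(pq)=p\,\partial_\nu q$, and the functions $\partial_\nu q$ are dense in $C(M)$. Hence $h_j\rightharpoonup0$ in $L^2(p\,ds)$. By (11), the $h_j$ are bounded in $H^1(K)$, so $\int_Kh_j^2\to0$. Now (11) gives $\liminf Q_p(h_j)\ge1$, a contradiction.

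**4. Interpolation.** Increase $n$ so that $p\in\mathcal P_n$. Let $m$ now be the largest order of a zero, or $0$ if there is none, and put $N:=4m+13$. Suppose that $\Phi_n(M_h)=\Phi_n(M)$, that $\|h\|_{C^N}\le1$, and that $\varepsilon:=\|h\|_{C^1}$ is small and positive. By (3), $|\Lambda_nh|\le C\varepsilon^2$ and $|Q_p(h)|\le C\varepsilon^3$. So (12) gives $\int ph^2\le C\varepsilon^3$.

Every arc $\Gamma$ of small length $\rho$ contains an arc $\Gamma'$ of length $\rho/4$ on which $p\ge c\rho^m$. Let $T$ be the Taylor polynomial of $h$ of degree $N-1$ at a point of $\Gamma$. Equivalence of norms and scaling give $\|T\|_{C^1(\Gamma)}\le C\rho^{-3/2}\|T\|_{L^2(\Gamma')}$. Estimating the Taylor remainders, we obtain
$$\varepsilon\le C\rho^{-(m+3)/2}\varepsilon^{3/2}+C\rho^{N-1}.$$
With $\rho=\varepsilon^{1/(2m+6)}$ this becomes $\varepsilon\le C\varepsilon^{5/4}$, which is false for small $\varepsilon>0$. ∎

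## 6 Examples

Translations and dilations preserve $\mathcal P_n$, so we may ignore the requirement that the examples lie in $V$. Let $\mathbb S$ be the unit sphere of $\mathbb R^{k+1}\times\{0\}\subset\mathbb R^d$, let $r:=d-k$, and put
$$z_1:=\tfrac12(x_1^2+\dots+x_{k+1}^2-1),\qquad z_j:=x_{k+j}\quad(2\le j\le r).$$
The fields $\nu_j:=\nabla z_j=Bz_j$ form a parallel orthonormal normal frame on $\mathbb S$. We write $h=\sum h_j\nu_j$. Transcendence will be detected at first order.

**Property 4.** *Let $h(t)=tg+O(t^2)$ be an analytic curve in the space of continuous normal fields on $\mathbb S$. Suppose that $g_1,\dots,g_r$ are algebraically independent over the ring of polynomial functions on $\mathbb S$. Then $\mathbb S_{h(t)}$ is Zariski dense for all but countably many small $t$.*

*Proof.* Fix $n$ and a basis $(q_i)$ of $\mathcal P_n$. The Gram matrix of the functions $q_i(x+h(t)(x))$ in $L^2(\mathbb S)$ is analytic in $t$. It suffices to show that its determinant is not identically zero. If it were, linear algebra over meromorphic germs would give an analytic family $q_t\in\mathcal P_n$, not identically zero, with $q_t=0$ on $\mathbb S_{h(t)}$. Expand
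$$q_t\Big(x+\sum_j s_j\nu_j(x)\Big)=\sum_{i,\beta}c_{i\beta}(x)\,t^is^\beta .$$
The $c_{i\beta}$ are polynomial functions on $\mathbb S$, and they are not all zero. Let $m$ be the least value of $i+|\beta|$ with $c_{i\beta}\ne0$. Substituting $s=h(t)(x)$ and taking the coefficient of $t^m$ gives $\sum_{i+|\beta|=m}c_{i\beta}g^\beta=0$. This contradicts independence. ∎

### 6.1 Transcendental Spheres

**Theorem 5.** *For all $0<k<d$ there are Zariski dense analytic $k$-spheres in $\mathbb R^d$, arbitrarily $C^2$-close to $\mathbb S$, that are stably identified at level $7$.*

*Proof.* Choose real numbers $\alpha_1,\dots,\alpha_r$ linearly independent over $\mathbb Q$, and let $g_j:=e^{\alpha_jx_1}$. These functions are algebraically independent in the sense of Property 4. Indeed, restrict a nontrivial relation to a great circle through $(1,0,\dots,0)$ on which some coefficient is nonzero. It becomes
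$$\sum_\beta c_\beta(\theta)\,e^{(\beta\cdot\alpha)\cos\theta}=0,$$
with trigonometric polynomials $c_\beta$. Continue this to $\theta=i\sigma$ and let $\sigma\to\infty$. The nonzero term with the largest $\beta\cdot\alpha$ dominates all others, which is impossible.

On $\mathbb S$ we have $\Delta_{\mathbb S}g_j=b_jg_j$, where $b_j:=\alpha_j^2(1-x_1^2)-k\alpha_jx_1$. Define the polynomial of degree six
$$p_0:=1-kz_1+\tfrac12k(k+2)z_1^2+\tfrac12\sum_jb_jz_j^2 .$$
Using $H=-k\nu_1$ and $|A_h|^2=kh_1^2$, we find $Bp_0=0$ and
$$Q_{p_0}(h)=\sum_j\int_{\mathbb S}|\nabla h_j|^2+b_jh_j^2=\sum_j\int_{\mathbb S}g_j^2\,|\nabla(h_j/g_j)|^2.\tag{13}$$

Let $\mathcal E(h,\lambda)$ be the Euler–Lagrange expression of $h\mapsto\langle\mathbb S_h,\,p_0+\sum\lambda_jz_j\rangle$. It is an analytic map from a neighbourhood of $0$ in $C^{2,1/2}\times\mathbb R^r$ to $C^{0,1/2}$, because it is given by convergent power series in $h$ and its first two derivatives. Consider the equations
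$$\mathcal E(h,\lambda)=0,\qquad\int_{\mathbb S} h_j=t\int_{\mathbb S} g_j\quad(1\le j\le r).$$
Their linearization is $(h,\lambda)\mapsto(-\Delta_{\mathbb S}h_j+b_jh_j+\lambda_j,\ \int h_j)_j$, which is Fredholm of index zero. It is injective: pairing with $g_j>0$ gives $\lambda_j=0$, then (13) gives $h_j\in\mathbb Rg_j$, and $\int h_j=0$ gives $h_j=0$.

The analytic implicit function theorem yields a solution with $h(t)=tg+O(t^2)$. For small $t$, the manifold $M_t:=\mathbb S_{h(t)}$ has the positive weight $p_t:=p_0+\sum\lambda_j(t)z_j\in\mathcal P_7$. It is analytic, as a $C^2$ minimal submanifold of an analytic metric [16]. By Property 4, it is Zariski dense for all but countably many $t$.

Finally, the linearized code $\Lambda_7h$ of $\mathbb S$ determines the integrals $\int h_j$. By (13), the form $Q_{p_0}+|\Lambda_7\cdot|^2$ is positive definite, and by Rellich's theorem it is coercive on $H^1$. Its coefficients depend continuously on the weight and on the manifold in $C^2$, so it remains coercive for $(M_t,p_t)$. Thus (4) holds with $n=7$, and Theorem 1 applies. ∎

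For $k=d-1$ these spheres are convex. By Theorem 2, there are therefore Zariski dense convex hypersurfaces determined by finitely many moments among all convex hypersurfaces in $V$. Likewise, for every $d\ge2$ there are Zariski dense closed curves determined by finitely many moments among all closed curves in $V$. By Corollary 2, the normalized code identifies none of them, even locally.

### 6.2 Both Sides of the Hardy Threshold

**Theorem 6.** *For every $\tau<0$ there are Zariski dense analytic closed plane curves $M$ with the following properties: $M$ has a nonnegative weight $p$ whose only zero on $M$ has order two, and $\tau_M:=\lim_{s\to0}s^2\partial_\nu^2p/p$ is arbitrarily close to $\tau$.*

*If $\tau_M<-1/4$, such a curve is not locally identified. If $-1/4\le\tau_M<0$, it is locally identified, but it is not stably identified at any level.*

*Proof.* **1. Construction.** Take $k=1$ and $d=2$. Let $z:=z_1$, $x_*:=(1,0)$, and
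$$p_0:=1-x_1+(2x_1-1)z+\tfrac12b(x_1)z^2 .$$
Then $Bp_0=0$ on $\mathbb S$, and $p_0$ and $\nabla p_0$ vanish at $x_*$. On the circle, $p_0=1-\cos\theta$ and $W=b(\cos\theta)+8\cos\theta-3$. Choose the polynomial $b$ so that $W=\frac\tau2\cos3\theta$. Then $\tau_{\mathbb S}=\tau$, and
$$\mathcal Lh=-\big((1-\cos\theta)h'\big)'+\tfrac\tau2(\cos3\theta)\,h .$$

Let $\mathcal A^j$ be the Banach space of real periodic functions with $h(0)=0$ and $\sum_l(1+|l|)^je^{|l|}|\hat h_l|<\infty$. The operator $\mathcal L:\mathcal A^2\to\mathcal A^0$ is Fredholm of index $-2$. To see this, first omit the condition $h(0)=0$ from both spaces. Then $h\mapsto h''$ has index zero, multiplication by $1-\cos\theta$ is injective with range $\{f:f(0)=f'(0)=0\}$, and the remaining terms are compact. Restoring the condition on both sides does not change the index.

Let $\mathcal T_N$ be the $2N$-dimensional space of trigonometric polynomials of degree at most $N$ that vanish at $\theta=0$, extended to the plane as harmonic polynomials. For $q\in\mathcal T_N$, the polynomial $p_0+zq$ vanishes with its gradient at $x_*$. So its Euler–Lagrange expression defines an analytic map $\mathcal A^2\times\mathcal T_N\to\mathcal A^0$ near $0$, with linearization $(h,q)\mapsto\mathcal Lh+q$.

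Since $\bigcup_N\mathcal T_N$ is dense in $\mathcal A^0$, this linearization is onto for large $N$, and its kernel has dimension $2N-2$. The operator $\mathcal L$ raises trigonometric degree by exactly three. Hence the kernel elements whose component $h$ is a trigonometric polynomial span at most $2N-6$ dimensions. Choose a kernel element $(g,q)$ that is not of this kind.

As a function of $\zeta=e^{i\theta}$, $g$ is holomorphic near $|\zeta|=1$. It solves a linear differential equation whose only singular point in $\mathbb C\setminus\{0\}$ is $\zeta=1$, so it extends holomorphically to $\mathbb C\setminus\{0\}$. If it were algebraic, it would have polynomial growth at $0$ and $\infty$, and so would be a Laurent polynomial. Therefore $g$ is transcendental.

The implicit function theorem gives an analytic curve of solutions $(h(t),q(t))$ tangent to $(g,q)$. By Property 4, $M:=\mathbb S_{h(t)}$ is Zariski dense for suitable arbitrarily small $t$. Its weight $p:=p_0+zq(t)$ has a double zero at $x_*$ and is positive on the rest of $M$. Moreover $\tau_M\to\tau$ as $t\to0$.

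**2. Other weights.** Suppose that $\tilde p$ is a weight of $M$ that is not a multiple of $p$, and let $\phi:=p/\tilde p$. By Zariski density, $\phi$ is nonconstant on $M$. Away from finitely many points of $M$, we have $\partial_\nu\phi=0$ and $\nabla\phi\ne0$. Differentiating $\nabla\phi\cdot\nu=0$ along $M$ gives $\partial_\nu|\nabla\phi|^2=2\kappa|\nabla\phi|^2$. Since $\partial_\nu\tilde p=\kappa\tilde p$, it follows that
$$d\phi\wedge d\big(|\nabla\phi|^2/\tilde p^2\big)=0\tag{14}$$
at these points of $M$. This is a rational identity, so it holds identically in the plane.

Suppose $\tau_M<-1/4$. By (14), the form $p\,d\phi/|\nabla\phi|$ is closed near each short open arc of $M$ ending at $x_*$. It has norm $p$ and restricts to $\pm p\,ds$ on the arc. The arc therefore minimizes $\int p\,ds$ under small compactly supported variations, so $Q_p\ge0$ on them. This contradicts Step 1 of the proof of Theorem 4. Hence every weight is a multiple of $p$, and by Theorem 4 the curve is not locally identified.

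Suppose $-1/4\le\tau_M<0$. Then $M$ is locally identified by Theorem 4. If $\tilde p$ were a positive weight, $\phi$ would be smooth at $x_*$, with a critical point whose Hessian has eigenvalues $\mu_1>0>\mu_2$. In principal coordinates $(y_1,y_2)$ at $x_*$, the quadratic term of (14) is a nonzero multiple of $\mu_1\mu_2(\mu_2-\mu_1)y_1y_2$, a contradiction. By Theorem 1, $M$ is not stably identified. ∎

## 7 Conclusions

A finite MFE code stably identifies a smooth closed manifold exactly when that manifold is minimal for a polynomial conformal metric. The class includes Zariski dense manifolds in every dimension and codimension, and for closed curves and convex hypersurfaces the identification is global. It depends on the total volume, since the normalized code locally identifies no non-algebraic analytic manifold. For analytic plane curves, local identification without stability is a strictly weaker property, and it is decided by the Hardy condition (10).

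Several questions remain. Apart from analytic plane curves, we have not closed the gap between Corollary 1 and Theorem 3, which concerns weights with zeros and singular points of the Zariski closure. The level in Theorem 2 and the constants in (1) come from compactness, so they are not effective. Manifolds with boundary or corners, such as the patches and polygons used in [8], are not covered by Theorem 1.

## References

[1] A. A. Agrachev and Yu. L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[2] A. A. Agrachev and A. V. Sarychev. Abnormal sub-Riemannian geodesics: Morse index and rigidity. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 13, 1996.

[3] L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[4] P. Catala, M. Hockmann, S. Kunis and M. Wageringel. Approximation and interpolation of singular measures by trigonometric polynomials. arXiv:2203.10531.

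[5] G. De Philippis and F. Maggi. Sharp stability inequalities for the Plateau problem. *J. Differential Geom.*, 96, 2014.

[6] N. Gravin, J. B. Lasserre, D. V. Pasechnik and S. Robins. The inverse moment problem for convex polytopes. *Discrete Comput. Geom.*, 48, 2012.

[7] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd edition. Cambridge University Press, 1952.

[8] J. Hu, P. Jin and W. Zhang. Manifold Function Encoder: identifying different functions defined on different manifolds. arXiv:2512.20227.

[9] D. Inauen and A. Marchese. Quantitative minimality of strictly stable extremal submanifolds in a flat neighbourhood. arXiv:1709.02652.

[10] R. Karapetyan, S. Ma, A. Wodecki and J. Mareček. Recovering lower-dimensional semialgebraic support of a measure from its moments. arXiv:2609.33420.

[11] A. Kousholt. Reconstruction of $n$-dimensional convex bodies from surface tensors. arXiv:1606.08240.

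[12] A. Kousholt and J. Schulte. Reconstruction of convex bodies from moments. arXiv:1605.06362.

[13] M. G. Krein and A. A. Nudelman. *The Markov Moment Problem and Extremal Problems*. American Mathematical Society, 1977.

[14] J. B. Lasserre and M. Putinar. Reconstruction of algebraic-exponential data from moments. arXiv:1401.6831.

[15] B. Malgrange. *Ideals of Differentiable Functions*. Oxford University Press, 1966.

[16] C. B. Morrey. *Multiple Integrals in the Calculus of Variations*. Springer, 1966.

[17] M. Putinar. Extremal solutions of the two-dimensional $L$-problem of moments, II. *J. Approx. Theory*, 92, 1998.

[18] A. Stéphanovitch. Integral probability metrics on submanifolds: interpolation inequalities and optimal inference. arXiv:2406.01268.

[19] B. White. A strong minimax property of nondegenerate minimal submanifolds. *J. Reine Angew. Math.*, 457, 1994.

[20] A. Zhu and P. Jin. Learning operators of geometry with an interface autoencoder. arXiv:2609.29437.
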